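\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\COSTW}{\mathrm{cost}^W}
\newcommand{\COSTA}{\mathrm{cost}^A}
\newcommand{\val}{\mathrm{val}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\Best}{\mathrm{Best}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\title{An $\epsilon\ln n$-Approximation for the Average-Case Optimal Decision Tree with Arbitrary Costs, with a Tight Worst-Case Guarantee}
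\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \textsc{Optimal Decision Tree} (ODT) problem, in which one of $n$ hypotheses has to be identified using tests with arbitrary costs and arbitrarily many outcomes. For equally likely hypotheses, Szyfelbein recently constructed a single tree within a factor $3.65\log_2 n$ of the optimal worst-case cost and $7.3\log_2 n$ of the optimal average-case cost. For the average case alone, the best published ratios are $4(1+\ln n)$ in general and $1+\ln n$ for binary tests.

We show that the leading constant for the average case can be made arbitrarily small, while the one for the worst case is optimal. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm builds a single tree with ratio $\max\{4,\ln n-\ln\ln n\}$ for the worst-case cost, $\epsilon\ln n+4$ for the average-case cost, and $\epsilon\ln n+\cO(q)$ for every $\ell_q$-norm of the costs. The average-case ratio drops to $\cO(\log n/\log\log n)$ in quasi-polynomial time and to a constant in subexponential time. The key fact is that, for the purpose of reducing the number of candidates $k$ times, any decision tree can be imitated by fewer than $k$ adaptive tests followed by one non-adaptive batch. We also treat weighted hypotheses. If the weights differ by a factor of at most $n^\theta$, where $0<\theta\le1$, then one tree achieves the ratios $(1+\epsilon)\ln n$ and $(\theta+\epsilon)\ln n$ for large $n$. Unless $\mathrm{P}=\mathrm{NP}$, neither of the constants $1$ and $\theta$ can be lowered.
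\end{abstract}

\section{Introduction}

The \textsc{Optimal Decision Tree} (ODT) problem is a basic model of diagnosis and of active learning. One of $n$ known hypotheses is true, and we may choose among $m$ tests to find out which. A test has a cost, divides the hypotheses into groups, and reports the group of the true one. An adaptive testing strategy is a decision tree, and it is judged by its largest or by its average identification cost. Szyfelbein~\cite{Szy} showed by a short argument that, for equally likely hypotheses, one can efficiently find a tree that is within $3.65\log_2 n$ of the optimum for the first criterion and within $7.3\log_2 n$ for the second. We ask how far these two factors can be lowered. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that for every integer $k\ge3$, in time $(mn)^{\cO(k)}$ times a polynomial in the input size, one can build a tree $D$ with
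\[
\COSTW(D)\le\max\Big\{4,\ \ln\frac{n}{k\ln n}\Big\}\cdot\OPT^W
\quad\text{and}\quad
\COSTA(D)\le(9\log_k n+4)\cdot\OPT^A .
\]
The leading constant of the first bound is optimal unless $\mathrm{P}=\mathrm{NP}$. In the second bound the base of the logarithm is ours to choose, so a ratio of $\epsilon\ln n+4$ is attainable in polynomial time for every $\epsilon>0$. The same tree is an $\cO(\log_k n+q)$-approximation for all $\ell_q$-norms. Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Weights & Worst case & Average case\\
\midrule
\cite{AH} (binary tests) & uniform & -- & $1+\ln n$\\
\cite{ACN} & uniform & -- & $4(1+\ln n)$\\
\cite{Szy} & uniform & $3.65\log_2 n$ & $7.3\log_2 n$\\
Corollary~\ref{cor:main} & uniform & $\max\{4,\ln n-\ln\ln n\}$ & $\epsilon\ln n+4$\\
\midrule
\cite{CLS} & arbitrary & $\cO(\log n)$ & $\cO(\log n)$\\
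\cite{ZN} & arbitrary & -- & $8(1+\ln n)$\\
Theorem~\ref{thm:weights} & arbitrary & $(1+\epsilon)\ln n+3$ & $\ln\min\{n,\rho\}+\epsilon\ln n+\cO_\epsilon(1)$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time ratios for arbitrary test costs. Two ratios in one row are attained by the same tree, and $\rho$ is the largest weight divided by the smallest.}
\label{tab}
\end{table}

The algorithm of~\cite{Szy} spends $\cO(\OPT)$ on a non-adaptive family of tests, which reduces the number of candidates by a constant factor, and then repeats. We want a reduction by a factor of $k$, at a price that does not grow with $k$. The top part of an optimal tree achieves this, but it branches and may contain very many cheap tests, so we cannot enumerate it. We therefore distinguish two kinds of tests. If one response of a test keeps all but $n/k$ of the candidates, we postpone the test and continue as if that response had occurred. Every other test removes more than $n/k$ candidates whatever its response, so fewer than $k$ such tests are needed on any branch, and these can be enumerated. If one of our assumed responses was wrong, then the postponed test alone puts the true hypothesis in a group of size at most $n/k$. Hence the postponed tests form a solution to a \textsc{Maximum Coverage} instance, and an approximate solution can take their place.

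The resulting subroutine succeeds only for a constant fraction of the hypotheses. This is enough for the average case. For the worst case, we choose between two budgets in every round, so that even the remaining hypotheses progress at the rate of the greedy algorithm for \textsc{Set Cover}. Finally, we use the subroutine for weighted hypotheses, which the algorithm of~\cite{Szy} does not handle, and determine the optimal leading constant as a function of the ratio of the weights (Theorems~\ref{thm:weights} and~\ref{thm:hard}).

\subsection{Related Work}

We recall the results closest to ours and the ideas we take from them.

\paragraph*{Optimal Decision Tree}
The problem is NP-hard~\cite{HR}. Logarithmic hardness of approximation is known for the worst case~\cite{LN} and for the average case with non-uniform weights~\cite{CPRAM}. For uniform weights, \cite{CPRAM} proves hardness of a $(4-\epsilon)$-approximation. A greedy rule has a logarithmic ratio for the worst case~\cite{AMMRS,Han}. For the average case with arbitrary costs and weights, the first $\cO(\log n)$ ratio is due to Gupta, Nagarajan and Ravi~\cite{GNR}. Cicalese, Laber and Saettler~\cite{CLS} obtained it for both criteria at once, and Zhuo and Nagarajan~\cite{ZN} reached $8(1+\ln n)$. Adler and Heeringa~\cite{AH} proved the ratio $1+\ln n$ for binary tests and uniform weights. The scheme of searching for a budget, solving a coverage problem and recursing comes from~\cite{GNR,CLS,Szy}. There, a round is compared with one path of the optimal tree, whereas we compare it with a whole subtree. In Section~\ref{sec:weights} we also use a variant of the switching argument of Saettler, Laber and Cicalese~\cite{SLC}.

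The work nearest to our average-case bound is that of Li, Liang and Mussmann~\cite{LLM}, which concerns \emph{unit} costs. They show that the greedy algorithm has ratio $\cO(\log n/\log C_{\OPT}+\log\rho)$, where $C_{\OPT}$ is the optimal expected depth. By searching exhaustively when $C_{\OPT}$ is small, they obtain a $(9.01/\alpha)$-approximation in time $2^{\tilde{\cO}(n^\alpha)}$ for uniform weights. Their analysis separates balanced from imbalanced tests by a threshold and treats heavy hypotheses through \textsc{Set Cover}, and we use both ideas. Their dichotomy is not available for arbitrary costs, where a cheap tree can be very deep and the value of the optimum can be rescaled at will.

\paragraph*{Set Cover}
For unit costs, the greedy algorithm has ratio $\ln n-\ln\ln n+\Theta(1)$~\cite{Sla}, and a $(1-\epsilon)\ln n$-approximation is NP-hard~\cite{DS}. Cygan, Kowalik and Wykurz~\cite{CKW} trade time for accuracy by combining the greedy algorithm with an exact solution of a small remaining instance. This idea is the source of the term $-\ln(k\ln n)$ in our worst-case bound. Golovin, Gupta, Kumar and Tangwongsan~\cite{GGKT} showed that the greedy order is an $\cO(q)$-approximation for the $\ell_q$-norm of the cover times, for all $q$ at once.

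\paragraph*{Adaptive Submodularity}
ODT is a special case of \textsc{Adaptive Submodular Cover}. For uniform weights, the analysis of that problem by Al-Thani, Cui and Nagarajan~\cite{ACN} gives the ratio $4(1+\ln n)$ for the average cost and $\cO(q\log n)$ for the $\ell_q$-norm. Our bound replaces the product of $q$ and $\log n$ by a sum.

\section{Problem Setup}\label{sec:setup}

An instance consists of a set $\cH$ of $n\ge3$ \emph{hypotheses} and a set $\cT$ of $m$ \emph{tests}. A test $t$ is a partition of $\cH$ into \emph{responses} and has a positive integer cost\footnote{Tests of cost zero can be performed at the start, after which each resulting part is treated separately.} $c(t)$. Any two hypotheses lie in different responses of some test. We write $c(\cG)$ for the total cost of $\cG\subseteq\cT$, and $t|U$ for the partition of $U\subseteq\cH$ into the non-empty sets $P\cap U$, $P\in t$. Every hypothesis has a positive integer \emph{weight} $w(h)$. The total and the largest weight in $U$ are $w(U)$ and $w_{\max}(U)$. The setting of~\cite{Szy} is that of \emph{uniform} weights, $w\equiv1$.

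A \emph{partial decision tree} $F$ on $U$ is a rooted tree in which every node $v$ has a \emph{candidate set} $\cH_v$, and the root has the set $U$. An internal node $v$ carries a test $t$, and the candidate sets of its children are the parts of $t|\cH_v$. We let $\cost(F,v)$ be the sum of the costs of the tests at the proper ancestors of $v$, and $\cost(F,h)$ be this sum for the leaf containing $h$. The tree \emph{identifies} $h$ if that leaf is $\{h\}$. It is a \emph{decision tree} on $U$ if it identifies all of $U$, and when $U$ is not mentioned we mean $U=\cH$. Put
\[
\COSTW(F)=\max_{h\in U}\cost(F,h),\qquad \COSTA(F)=\sum_{h\in U}w(h)\cdot\cost(F,h).
\]
For uniform weights and real $q\ge1$, also put $\cost_q(F)=\big(\sum_{h}\cost(F,h)^q\big)^{1/q}$. The minima of these quantities over all decision trees are $\OPT^W$, $\OPT^A$ and $\OPT_q$. For a decision tree $D^*$, the \emph{median} $\med(D^*,U)$ is the least integer $x$ such that the hypotheses $h\in U$ with $\cost(D^*,h)\le x$ have weight at least $w(U)/2$. In two proofs we \emph{pad} $D^*$ with leaves whose candidate sets are empty, so that an internal node $v$ has a child $v_P$ with $\cH_{v_P}=\cH_v\cap P$ for every response $P$ of its test.

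Our central subproblem is the \textsc{Shrinking Tree} problem. Fix an integer $k\ge3$. A partial decision tree $F$ on $U$ \emph{serves} $h$ if the leaf containing $h$ has at most $|U|/k$ hypotheses. Its \emph{value} $\val(F)$ is the total weight that it serves. Given $U$ and a budget $B$, the goal is to maximize $\val(F)$ subject to $\COSTW(F)\le B$. We need two kinds of approximate solutions. Call $U$ \emph{spread} if $w_{\max}(U)\le w(U)/(200k)$. For a spread set $U$, a pair $(F,B)$ with $\COSTW(F)\le B$ is
\begin{itemize}
\item a \emph{median step} if $\val(F)\ge\frac5{16}w(U)$ and $B\le\med(D^*,U)$ for every decision tree $D^*$;
\item a \emph{full step} if the weights are uniform, $\val(F)\ge(1-1/e)(|U|-k)$ and $B\le\OPT^W$.
\end{itemize}

Lastly, in \textsc{Maximum Coverage} the input is a universe of weighted elements, a family of subsets with costs, and a budget. One looks for a subfamily within the budget whose union has the largest weight.

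\section{The algorithm}\label{sec:alg}

In this section we assume that median and full steps are available for every spread set. They are constructed in Section~\ref{sec:shrink}. Let the weights be uniform and put $s=200k\ln n$, so that every set with more than $s$ hypotheses is spread. We describe the tree $D$ as a strategy that maintains the candidate set $U$, initially $\cH$.

\begin{enumerate}
\item\label{st:rounds} While $|U|>s$, do the following \emph{round}. Compute a median step $(F_1,B_1)$ and a full step $(F_2,B_2)$ for $U$. Let $(F_U,B_U)$ be $(F_2,B_2)$ if $B_2\le\frac{11}{4}B_1$, and $(F_1,B_1)$ otherwise. Perform $F_U$ and replace $U$ by the candidate set of the leaf reached.
\item\label{st:finish} For $B=1,2,4,\dots$, until $|U|=1$, perform a partial decision tree on $U$ that identifies as many hypotheses as possible subject to having worst-case cost at most $B$, and update $U$.
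\end{enumerate}

\begin{theorem}\label{thm:main}
For uniform weights and every integer $k\ge3$, the tree $D$ satisfies
\begin{align*}
\COSTW(D)&\le\max\Big\{4,\ \ln\frac{n}{k\ln n}\Big\}\cdot\OPT^W,\\
\COSTA(D)&\le(9\log_kn+4)\cdot\OPT^A,\\
\cost_q(D)&\le120\,(\log_kn+q+3)\cdot\OPT_q\qquad\text{for all }q\ge1.
\end{align*}
\end{theorem}

\begin{proof}
Let $D^*$ be any decision tree and write $X(h)=\cost(D^*,h)$. For each criterion we will take $D^*$ to be an optimal tree. Let $Z(h)$ be the sum of the budgets $B_U$ over the rounds performed when $h$ is true, and let $Y(h)$ be the cost paid for $h$ in Step~\ref{st:finish}. Then $\cost(D,h)\le Z(h)+Y(h)$.

We start with two lemmas. The first is the doubling argument familiar from latency problems~\cite{BCCPRS}.

\begin{lemma}\label{lem:finish}
For every $x\ge0$ we have $|\{h:Y(h)>4x\}|\le|\{h:X(h)>x\}|$. Consequently, the $\ell_q$-norm of $Y$ is at most $4$ times that of $X$, for all $1\le q\le\infty$.
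\end{lemma}
\begin{proof}
For $x<1$ the right-hand side equals $n$. For $x\ge1$, let $B$ be the power of two with $x\le B<2x$. Consider any candidate set $U$ with which the iteration with budget $B$ starts. We could follow $D^*$ on $U$ for as long as the budget allows, and this would identify every $h\in U$ with $X(h)\le B$. So the iteration leaves at most $|\{h\in U:X(h)>x\}|$ members of $U$ unidentified. These sets $U$ are disjoint, and every hypothesis identified by the end of this iteration has $Y(h)<2B<4x$. This proves the first statement. The second follows by integrating against $qx^{q-1}\,dx$, or by taking $x=\max_hX(h)$ if $q=\infty$.
\end{proof}

The second lemma is a form of the classical maximal inequality. We state it for arbitrary weights, for use in Section~\ref{sec:weights}.

\begin{lemma}\label{lem:median}
Suppose that a strategy works in rounds, and that a round starting with the candidate set $U$ performs a partial decision tree $F_U$ on $U$ with at least two leaves. Let $\cL$ be any family of sets with which rounds start. Put $M(h)=\max\{\med(D^*,U):h\in U\in\cL\}$, where $\max\emptyset=0$. Then for every $x\ge0$
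\begin{equation}\label{eq:maximal}
w(\{h:M(h)>x\})\le2\,w(\{h:X(h)>x\}),
\end{equation}
and moreover
\begin{equation}\label{eq:charge}
\sum_{U\in\cL}\val(F_U)\cdot\med(D^*,U)\le2\log_kn\cdot\COSTA(D^*).
\end{equation}
\end{lemma}
\begin{proof}
Any two members of $\cL$ are nested or disjoint. So the inclusion-maximal sets among those $U\in\cL$ with $\med(D^*,U)>x$ partition $\{h:M(h)>x\}$. In each of them, the hypotheses with $X(h)>x$ carry more than half of the weight. This proves~\eqref{eq:maximal}, and integration gives $\sum_hw(h)M(h)\le2\,\COSTA(D^*)$.

A round that serves $h$ divides the size of its candidate set by at least $k$. Thus at most $\log_kn$ rounds serve $h$, and the left-hand side of~\eqref{eq:charge} equals
\[
\sum_hw(h)\sum_{U\in\cL:\ F_U\text{ serves }h}\med(D^*,U)\ \le\ \log_kn\cdot\sum_hw(h)M(h).\qedhere
\]
\end{proof}

From now on, $\cL$ consists of all sets with which a round of Step~\ref{st:rounds} starts. Each $F_U$ serves some hypothesis, so it has at least two leaves. Since $|U|\ge200k$, a full step has value at least $(1-1/e)\cdot0.995\,|U|\ge\frac58|U|$.

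\medskip\noindent\emph{Worst-case cost.}
Write $W=\OPT^W$. Suppose that a round leads from $U$ to $U'$. We claim that $B_U\le W$ and
\begin{equation}\label{eq:rate}
|U'|-k\le e^{-B_U/W}\cdot(|U|-k).
\end{equation}
Either $|U'|\le|U|/k\le|U|/3$, or no member of $U'$ is served and so $|U'|\le|U|-\val(F_U)$. If the round uses the full step, then $B_U\le W$, and both alternatives give $|U'|-k\le(|U|-k)/e$. If it uses the median step, then $B_U<\frac4{11}B_2\le\frac4{11}W$. Both alternatives now give $|U'|\le\frac{11}{16}|U|$, hence $|U'|-k\le\frac{11}{16}(|U|-k)$. Since $\frac{11}{16}<e^{-4/11}$, the claim follows.

If $n\le s$, there are no rounds, and Lemma~\ref{lem:finish} gives $\COSTW(D)\le4W$. Otherwise fix $h$. Its last round starts with more than $s$ candidates, so by~\eqref{eq:rate} the budgets of its earlier rounds sum to at most $W\ln\frac{n-k}{s-k}$. The last round costs at most $W$, and Step~\ref{st:finish} costs at most $4W$. As $s-k\ge199k\ln n$ and $\ln199>5$,
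\[
\cost(D,h)\le\Big(\ln\frac{n}{199k\ln n}+5\Big)W\le\ln\frac{n}{k\ln n}\cdot W.
\]

\medskip\noindent\emph{Average-case cost.}
A round using the median step has $|U|\le\frac{16}5\val(F_U)$ and $B_U\le\med(D^*,U)$. A round using the full step has $|U|\le\frac85\val(F_U)$ and $B_U\le\frac{11}4B_1\le\frac{11}4\med(D^*,U)$. In both cases $|U|\cdot B_U\le\frac{22}5\val(F_U)\cdot\med(D^*,U)$. By~\eqref{eq:charge},
\[
\sum_hZ(h)=\sum_{U\in\cL}|U|\cdot B_U\le\frac{44}5\log_kn\cdot\COSTA(D^*).
\]
Adding $\sum_hY(h)\le4\,\COSTA(D^*)$ gives the second bound of the theorem.

\medskip\noindent\emph{Other norms.}
We use the good-$\lambda$ method for martingale inequalities~\cite{Bur}. Draw the true hypothesis uniformly at random, and call a round \emph{successful} if it serves this hypothesis. Given that a round starts with $U$, the true hypothesis is uniform in $U$, so the round is successful with probability at least $5/16$.

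Condition on the start of some round. Let $A_j$ be the event that at least $j$ rounds are performed from this point on, and let $S_j$ count the successes among the first $j$ of them. Conditioning on one round at a time gives $\EE[2^{-S_j}\mathbf 1_{A_j}]\le(27/32)^j$. We always have $S_j\le\log_kn$, and $(27/32)^5<1/2$. So for $J=5\lceil\log_kn+q+1\rceil$,
\begin{equation}\label{eq:tail}
\Pr[A_J]\le2^{\log_kn}\cdot(27/32)^J\le2^{-q-1}.
\end{equation}

Fix $y>0$, and call a round \emph{critical} if adding its budget makes the sum of the budgets exceed $y$ for the first time. A critical round exists exactly when $Z>y$, and whether a round is critical is known at its start. If $Z>2y$, then the rounds from the critical one onwards have total budget above $y$. Every budget is at most $3M$, so either there are at least $J$ such rounds or $3JM>y$. By~\eqref{eq:tail},
\[
\Pr[Z>2y]\le\Pr[3JM>y]+2^{-q-1}\Pr[Z>y].
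\]
Integrating against $qy^{q-1}\,dy$ yields $2^{-q}\,\EE Z^q\le(3J)^q\,\EE M^q+2^{-q-1}\,\EE Z^q$. By~\eqref{eq:maximal} we have $\EE M^q\le2\,\EE X^q$, and hence $\EE Z^q\le4\,(6J)^q\,\EE X^q$. Lemma~\ref{lem:finish} and the triangle inequality now give
\[
\cost_q(D)\le(24J+4)\cdot\cost_q(D^*)\le120\,(\log_kn+q+3)\cdot\cost_q(D^*).\qedhere
\]
\end{proof}

\section{Finding a Good Shrinking Tree}\label{sec:shrink}

We now construct the steps that the algorithm needs. Our only external tool is the following result of Khuller, Moss and Naor~\cite{KMN} (see also~\cite{Svi}).

\begin{theorem}\label{thm:kmn}
A deterministic polynomial-time algorithm for \textsc{Maximum Coverage} returns a subfamily that respects the budget and covers at least $1-1/e$ times the optimal weight.
\end{theorem}

The important feature of the next theorem is that the factor $1-1/e$ does not depend on $k$.

\begin{theorem}\label{thm:shrink}
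Let the weights be arbitrary. Given a non-empty $U\subseteq\cH$ and an integer $B\ge0$, one can compute, in time $(mn)^k$ times a polynomial in the input size, a partial decision tree $F$ on $U$ with $\COSTW(F)\le B$ such that for every decision tree $D^*$
\[
\val(F)\ge(1-1/e)\cdot\Big(w\big(\{h\in U:\cost(D^*,h)\le B\}\big)-k\cdot w_{\max}(U)\Big).
\]
\end{theorem}

\begin{proof}
Put $\tau=|U|/k$. Throughout the proof, the value of a tree on a subset of $U$ is the total weight of its leaves of size at most $\tau$. For $R\subseteq U$ and a test $t$, let
\[
S_t(R)=\bigcup\{P\in t|R:\ |P|\le\tau\}.
\]
Parts can only get smaller when $R$ does, so
\begin{equation}\label{eq:mono}
S_t(R)\cap R'\subseteq S_t(R')\qquad\text{whenever }R'\subseteq R.
\end{equation}
For a non-empty $R\subseteq U$ and integers $b,d\ge0$, the procedure $\Best(R,b,d)$ returns a tree on $R$ of worst-case cost at most $b$, as follows.
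\begin{enumerate}
\item If $|R|\le\tau$, return a single leaf.
\item\label{st:cover} Apply Theorem~\ref{thm:kmn} to the universe $R$, the sets $S_t(R)$ with costs $c(t)$, and the budget $b$. Form the tree that performs all the selected tests, whatever their responses.
\item\label{st:branch} If $d\ge1$, then for every test $t$ with $c(t)\le b$ form the tree that performs $t$ and continues on each $R'\in t|R$ with $\Best(R',b-c(t),d-1)$.
\item Return a tree of largest value among those formed.
\end{enumerate}
We output $F=\Best(U,B,k-1)$. Every call makes at most $mn$ recursive calls, which gives the running time. Note that a hypothesis covered in Step~\ref{st:cover} ends in a leaf of size at most $\tau$.

For the analysis, pad $D^*$, let $E=\{h\in U:\cost(D^*,h)\le B\}$, and define
\[
\Phi(R)=w(R\cap E)-w_{\max}(U)\cdot|R|/\tau .
\]
This function is additive over disjoint sets, and our goal is $\val(F)\ge(1-1/e)\Phi(U)$. In the following lemma, $v$ is the node reached while imitating $D^*$, and $\cG$ is the family of tests postponed on the way.

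\begin{lemma}\label{lem:postpone}
Let $v$ be a node of $D^*$, let $\emptyset\ne R\subseteq U$ and $\cG\subseteq\cT$, and let $b,d\ge0$ be integers. Suppose that
\begin{itemize}
\item[(a)] $R\setminus\cH_v\subseteq\bigcup_{t\in\cG}S_t(R)$,
\item[(b)] $\cost(D^*,v)\le B$ and $b\ge c(\cG)+B-\cost(D^*,v)$,
\item[(c)] $|R|\le(d+1)\tau$.
\end{itemize}
Then $\Best(R,b,d)$ has value at least $(1-1/e)\Phi(R)$.
\end{lemma}

\begin{proof}
We use induction on the height of $v$. If $|R|\le\tau$, the value is $w(R)$ and we are done. So let $|R|>\tau$, which by (c) implies $d\ge1$.

Suppose first that $|R\cap E\cap\cH_v|\le1$. This is always so when $v$ is a leaf. By (b) we have $c(\cG)\le b$, so $\cG$ is feasible for the coverage instance of Step~\ref{st:cover}. By (a), it covers all of $R\cap E$ except at most one hypothesis. It therefore covers weight at least $w(R\cap E)-w_{\max}(U)\ge\Phi(R)$, and the tree formed in Step~\ref{st:cover} has the required value.

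Otherwise $v$ is an internal node. Let $t$ be its test. Some member of $E$ passes through $v$, so $\cost(D^*,v)+c(t)\le B$. There are two cases.

\emph{Case 1: some response $P\in t$ has $|R\setminus P|\le\tau$.} We postpone $t$. That is, we apply the induction hypothesis to $v_P$ and $\cG\cup\{t\}$, with the same $R$, $b$ and $d$. Condition (a) holds because $R\setminus\cH_{v_P}=(R\setminus\cH_v)\cup(R\setminus P)$ and $R\setminus P\subseteq S_t(R)$. Condition (b) holds because the cost of the node grows by $c(t)$ and stays at most $B$, while the cost of the family grows by at most $c(t)$. Condition (c) is unchanged. The conclusion is exactly the one we need.

\emph{Case 2: every response $P\in t$ has $|R\setminus P|>\tau$.} We perform $t$. By (b) we have $c(t)\le B-\cost(D^*,v)\le b$, so Step~\ref{st:branch} forms a tree with $t$ at the root. For each non-empty $R'=R\cap P$, where $P\in t$, we apply the induction hypothesis to $v_P$, $R'$, $\cG$, $b-c(t)$ and $d-1$. Condition (a) follows from $R'\setminus\cH_{v_P}=R'\setminus\cH_v$ and~\eqref{eq:mono}. In (b), we have $\cost(D^*,v_P)\le B$, and both sides of the second inequality decrease by $c(t)$. Condition (c) holds since $|R'|<|R|-\tau\le d\tau$. The tree therefore has value at least
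\[
\sum_{R'\in t|R}(1-1/e)\Phi(R')=(1-1/e)\Phi(R).\qedhere
\]
\end{proof}

The theorem follows by applying the lemma to the root of $D^*$, with $R=U$, $\cG=\emptyset$, $b=B$ and $d=k-1$.
\end{proof}

As in~\cite{CLS,Szy}, a suitable budget is found by binary search.

\begin{lemma}\label{lem:steps}
For every spread set $U$, a median step and, if the weights are uniform, a full step can be computed in time $(mn)^k$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Say that an integer budget \emph{passes} if the tree of Theorem~\ref{thm:shrink} has the value required of the step.\footnote{For a full step, the integer $\lceil(1-1/e)(|U|-k)\rceil$ can be computed in time polynomial in $n$ from the Taylor series of $1/e$.} For a full step, every budget $B\ge\OPT^W$ passes by Theorem~\ref{thm:shrink}. For a median step and any $D^*$, every budget $B\ge\med(D^*,U)$ passes, because
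\[
(1-1/e)\Big(\frac12-\frac1{200}\Big)w(U)\ge\frac5{16}w(U).
\]
In both cases the budget $0$ fails. The budget $c(\cT)$ passes, since performing all tests is a decision tree. Binary search, keeping a failing lower end and a passing upper end, finds a budget $B$ that passes while $B-1$ fails. This does not require monotonicity. The failure of $B-1$ shows that $B\le\OPT^W$ in the first case, and that $B\le\med(D^*,U)$ for every $D^*$ in the second.
\end{proof}

\section{Putting Things Together}

It remains to bound the running time and to choose $k$.

\begin{corollary}\label{cor:main}
The tree $D$ of Theorem~\ref{thm:main} can be built deterministically in time $(mn)^{\cO(k)}$ times a polynomial in the input size. In particular, for uniform weights and arbitrary costs, each of the following is achieved by a single tree.
\begin{enumerate}
\item For fixed $\epsilon\in(0,1]$, in polynomial time: worst-case ratio $\max\{4,\ln n-\ln\ln n\}$, average-case ratio $\epsilon\ln n+4$, and ratio $\epsilon\ln n+120(q+3)$ for every $\ell_q$-norm.
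\item In quasi-polynomial time: the same worst-case ratio and average-case ratio $\cO(\log n/\log\log n)$.
\item For fixed $\alpha\in(0,1)$, in time $2^{\cO(n^\alpha\log(mn))}$ times a polynomial: worst-case ratio $\max\{4,(1-\alpha)\ln n\}$ and average-case ratio $9/\alpha+4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Every round splits its candidate set. Hence the whole tree contains fewer than $n$ rounds, and each is computed by Lemma~\ref{lem:steps}. Step~\ref{st:finish} of the algorithm is entered with at most $n$ different sets $U$, each of size at most $s$. For $A\subseteq R\subseteq U$, let $f(R,A)$ be the least worst-case cost of a partial decision tree on $R$ that identifies all of $A$. It is $0$ if $A=\emptyset$ or $|R|=1$, and otherwise
\[
f(R,A)=\min_{t:\ t|R\ne\{R\}}\Big(c(t)+\max_{R'\in t|R}f(R',A\cap R')\Big).
\]
This table has at most $3^s=n^{\cO(k)}$ entries. For a current set $R$ and a budget $B$, we take a largest $A$ with $f(R,A)\le B$ and read the tree off the table. The doubling ends at the latest when $B\ge c(\cT)$. The three items follow by taking $k=\lceil e^{120/\epsilon}\rceil$, $k=\lceil\ln n\rceil+2$ and $k=\lceil n^\alpha\rceil+2$.
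\end{proof}

\section{An Extension: Arbitrary Weights}\label{sec:weights}

We now allow any weights, and let $\rho$ be the largest weight divided by the smallest. The new difficulty is that a large candidate set need not be spread. We show that the expensive situation is the one in which a single hypothesis carries almost all of the weight. This can happen only when at most $\rho+1$ candidates remain.

\begin{theorem}\label{thm:weights}
For every fixed $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm builds a decision tree $D$ with
\begin{align*}
\COSTW(D)&\le\big((1+\epsilon)\ln n+3\big)\cdot\OPT^W,\\
\COSTA(D)&\le\big(\ln\min\{n,\rho\}+\epsilon\ln n+\cO_\epsilon(1)\big)\cdot\OPT^A .
\end{align*}
\end{theorem}

\subsection{More preliminaries}

Write $W=\OPT^W$ and $\psi(U)=\sum_{i=1}^{|U|-1}1/i$. Then $\psi(\cH)\le1+\ln n$, and
\begin{equation}\label{eq:harm}
\frac{|U|-|U'|}{|U|-1}\le\psi(U)-\psi(U')\qquad\text{for }\emptyset\ne U'\subseteq U,\ |U|\ge2 .
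\end{equation}
The next lemma is the standard analysis of the worst-case greedy rule (cf.~\cite{AMMRS,Han}). We prove it because we need this exact form.

\begin{lemma}\label{lem:greedy}
For every non-empty $U\subseteq\cH$, one can build in polynomial time a decision tree $G_U$ on $U$ with $\COSTW(G_U)\le\psi(U)\cdot W$.
\end{lemma}
\begin{proof}
At a candidate set $R$ with $|R|\ge2$, let $a(t)=|R|-\max_{P\in t|R}|P|$, and perform a test maximizing $a(t)/c(t)$. To bound its cost, walk down a padded worst-case optimal tree, always taking a response with the largest intersection with $R$. This path costs at most $W$. All but at most one member of $R$ leave it, so the values $a(t)$ along it sum to at least $|R|-1$. Hence the chosen test has $c(t)\le W\cdot a(t)/(|R|-1)$. By~\eqref{eq:harm} this is at most $W(\psi(R)-\psi(R'))$ for every $R'\in t|R$, and these bounds telescope.
\end{proof}

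We also use the greedy rule for isolating one hypothesis. Let $g\in U$ with $|U|\ge2$, let $P_t(g)$ be the response of $t$ containing $g$, and let $\nu$ be either the weight or the cardinality. A test is \emph{$\nu$-greedy for $g$} if it maximizes $\nu(U\setminus P_t(g))/c(t)$. In any decision tree $D^*$, the tests on the path to $g$ separate $g$ from all other hypotheses. Averaging over them shows that a $\nu$-greedy test satisfies
\begin{equation}\label{eq:isolate}
c(t)\le\cost(D^*,g)\cdot\frac{\nu(U\setminus P_t(g))}{\nu(U\setminus\{g\})}\le\cost(D^*,g)\qquad\text{for every }D^*.
\end{equation}

\subsection{The algorithm for arbitrary weights}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Put $\delta=\epsilon^2/8$, $k=\lceil e^{28/\epsilon^2}\rceil$ and $r=\min\{n,\rho\}$. We first build a tree $D_0$ with a small average cost, and then repair its worst case. The tree $D_0$ works in rounds. At a candidate set $U$ with $|U|\ge2$, choose a heaviest $g\in U$, called the \emph{leader} of the round, and let $\mu=w(g)/w(U)$. There are three types of rounds.
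\begin{enumerate}
\item If $\mu\le1/(200k)$, then $U$ is spread. Perform the tree of a median step.
\item If $1/(200k)<\mu<1-\delta$, perform a weight-greedy test for $g$.
\item If $\mu\ge1-\delta$, perform a cardinality-greedy test for $g$.
\end{enumerate}
Every round splits $U$, so $D_0$ is built in polynomial time. Every test in $D_0$ costs at most $W$, by the definition of a median step and by~\eqref{eq:isolate}, both applied to a worst-case optimal tree. Let $C_i$ be the contribution of the rounds of type $i$ to $\COSTA(D_0)$.

\begin{lemma}\label{lem:types}
We have
\[
\frac{C_1}{\OPT^A}\le7\log_kn,\qquad
\frac{C_2}{\OPT^A}\le200k\Big(1+\ln\frac{200k}{\delta}\Big),\qquad
\frac{C_3}{\OPT^A}\le\frac{1+\ln r}{1-\delta}.
\]
\end{lemma}
\begin{proof}
Let $D^*$ be optimal for the average case, and let $X(h)=\cost(D^*,h)$. A round of type 1 with the step $(F,B)$ contributes at most $w(U)\cdot B\le\frac{16}5\val(F)\cdot\med(D^*,U)$. So the first bound follows from~\eqref{eq:charge}.

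A round of type 2 with leader $g$ and test $t$ contributes $w(U)c(t)\le200k\cdot w(g)c(t)$. Fix $g$. All rounds with leader $g$ lie on the path to $g$. Let $U_1\supset\dots\supset U_l$ be the candidate sets of those of type 2, and let $t_1,\dots,t_l$ be their tests. The numbers $z_i=w(U_i\setminus\{g\})/w(g)$ lie between $\delta$ and $200k$. For $i<l$ we have $U_{i+1}\subseteq U_i\cap P_{t_i}(g)$, so~\eqref{eq:isolate} gives
\[
c(t_i)\le X(g)\cdot(1-z_{i+1}/z_i)\le X(g)\cdot\ln(z_i/z_{i+1}).
\]
Also $c(t_l)\le X(g)$. Hence $\sum_ic(t_i)\le X(g)(1+\ln(200k/\delta))$, and summing over $g$ proves the second bound.

A round of type 3 contributes at most $w(g)c(t)/(1-\delta)$. In such a round $w(U\setminus\{g\})\le w(g)$, so $|U|-1\le r$ and $\psi(U)\le1+\ln r$. By~\eqref{eq:isolate} and~\eqref{eq:harm},
\begin{equation}\label{eq:three}
c(t)\le X(g)\cdot\big(\psi(U)-\psi(U\cap P_t(g))\big).
\end{equation}
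Along the path to $g$, these bounds sum to at most $X(g)(1+\ln r)$. Summing over $g$ completes the proof.
\end{proof}

Call an edge of $D_0$ \emph{safe} if it belongs to a round of type 3 and corresponds to the response containing the leader. All other edges are \emph{unsafe}. The cost of an edge is the cost of the test at its upper end. The derivation of~\eqref{eq:three} is valid for any $D^*$. Taking a worst-case optimal tree, we see that a safe edge from $U$ to $U'$ costs at most $W(\psi(U)-\psi(U'))$. Let $u(h)$ be the total cost of the unsafe edges on the path to $h$. In a round of type 3, the hypotheses that take an unsafe edge have weight at most $\delta\,w(U)$. Therefore
\begin{equation}\label{eq:unsafe}
\sum_hw(h)u(h)\le C_1+C_2+\delta C_3 .
\end{equation}

Compute $\Gamma=\max_v\COSTW(G_{\cH_v})$, where $v$ ranges over the nodes of $D_0$. By Lemma~\ref{lem:greedy}, $\Gamma\le(1+\ln n)W$. The tree $D$ follows $D_0$ until the first node $v$ at which the unsafe edges traversed so far cost more than $\epsilon\Gamma$. If there is such a node, $D$ continues from it with $G_{\cH_v}$.

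For the worst case, fix $h$. Let $v$ be the node at which $D$ switches, or the leaf of $h$ if it never does. The unsafe edges above $v$ cost at most $\epsilon\Gamma+W$. Since $\psi$ does not increase along a path, the safe edges above $v$ cost at most $W(\psi(\cH)-\psi(\cH_v))$. The part below $v$ costs at most $W\psi(\cH_v)$. In total,
\[
\cost(D,h)\le\epsilon\Gamma+W+W\psi(\cH)\le\big((1+\epsilon)\ln n+3\big)W .
\]

For the average case, a switch on the path to $h$ adds at most $\Gamma$ to its cost, and it happens only if $u(h)>\epsilon\Gamma$. So $\cost(D,h)\le\cost(D_0,h)+u(h)/\epsilon$ for every $h$. By~\eqref{eq:unsafe} and Lemma~\ref{lem:types},
\begin{align*}
\COSTA(D)&\le\frac2\epsilon(C_1+C_2)+\Big(1+\frac\delta\epsilon\Big)C_3\\
&\le\Big(\frac\epsilon2\ln n+\cO_\epsilon(1)+\Big(1+\frac\epsilon2\Big)(1+\ln r)\Big)\cdot\OPT^A .
\end{align*}
Here we used $\ln k\ge28/\epsilon^2$ and $(1+\epsilon/8)/(1-\epsilon^2/8)\le1+\epsilon/2$. As $r\le n$, the theorem follows.
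\end{proof}

\section{Conclusions}

For uniform weights and arbitrary costs, we have lowered the simultaneous ratios $3.65\log_2n$ and $7.3\log_2n$ of~\cite{Szy} to $\ln n-\ln\ln n$ and $\epsilon\ln n$, for every fixed $\epsilon>0$ and large $n$. Thus, unless $\mathrm{P}=\mathrm{NP}$, there is no constant $\gamma>0$ for which a $\gamma\ln n$-approximation of the uniform average cost is NP-hard. The price is the running time, whose exponent is exponential in $1/\epsilon$ (in $1/\epsilon^2$ for Theorem~\ref{thm:weights}). We do not obtain a ratio of $o(\log n)$ in polynomial time, and we prove no lower bound for the uniform average cost.

We finish by showing that three of our other bounds are tight. These are the leading constant of the worst-case ratio, the coefficient of $\ln\min\{n,\rho\}$, and, up to a constant factor, the linear dependence on $q$. The reduction is a version of the familiar ones from \textsc{Set Cover}~\cite{LN,CPRAM}. Li, Liang and Mussmann~\cite{LLM} proved a statement like the second item with a smaller constant.

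\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and a rational $\theta\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves any of the following for all large $n$:
\begin{enumerate}
\item ratio $(1-\epsilon)\ln n$ for the worst-case cost;
\item ratio $(1-\epsilon)\theta\ln n$ for the average-case cost on instances with $\rho\le n^\theta$;
\item ratio $(1-\epsilon)q/e$ for the $\ell_q$-norm with $q=\theta\ln n$ and uniform weights.
\end{enumerate}
\end{theorem}
\begin{proof}
Dinur and Steurer~\cite{DS} proved that, for every fixed $\eta>0$, it is NP-hard to approximate unit-cost \textsc{Set Cover} on $N$ elements within $(1-\eta)\ln N$. Take such an instance, with optimum $\sigma$. Put $\lambda=\lceil1/\epsilon\rceil$ and $l=\lceil(\lambda N)^{1/\theta}/(N+1)\rceil$. The hypotheses form $l$ blocks, where block $i$ consists of a copy of every element and one more hypothesis $g_i$. Then $n=l(N+1)$ is polynomial in $N$, and we have $\lambda N\le n^\theta$ and $\theta\ln n=\ln N+\cO(1)$.

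For every set $S$, create a test of cost $1$. Each copy of an element of $S$ is a singleton response of this test, and the rest of each block is one further response. Performing the tests of an optimal cover identifies every hypothesis at cost $\sigma$. Conversely, in any decision tree $D$ the tests on the path to $g_i$ form a cover, because they separate $g_i$ from the rest of its block. Let $\sigma'$ be the size of the smallest of these $l$ covers, and let $a$ be the approximation ratio of $D$.

For the first item take $\theta=1$. Then $\sigma'\le\COSTW(D)\le a\sigma$. For the second, give each $g_i$ weight $\lambda N$ and all other hypotheses weight $1$, so that $\rho\le n^\theta$. Then $l\lambda N\sigma'\le\COSTA(D)\le a\cdot l(\lambda+1)N\sigma$, and so $\sigma'\le(1+\epsilon)a\sigma$. For the third, $l^{1/q}\sigma'\le\cost_q(D)\le a\,n^{1/q}\sigma$, and so $\sigma'\le(N+1)^{1/q}a\sigma=(e+o(1))a\sigma$. In each case the stated ratio gives $\sigma'\le(1-\epsilon^2+o(1))\ln N\cdot\sigma$, which implies $\mathrm{P}=\mathrm{NP}$.
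\end{proof}

\end{document}
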